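\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}

\title{Leave-one-out stability and convergence rates for approximate nonparametric maximum likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes procedures for Gaussian data often estimate the prior with the Kiefer-Wolfowitz nonparametric maximum likelihood estimator (NPMLE), computed approximately on a grid that spans the data. Dicker and Zhao showed that with $N$ observations, a compactly supported prior and about $N^{1/2}$ grid points, the fitted density has Hellinger error $O_P\{\log(N)/N^{1/2}\}$. Their proof, like the other proofs we know, rests on an entropy bound for Gaussian mixtures and a uniform deviation inequality. We give a short, self-contained proof that needs neither. It compares the fit with its leave-one-out versions by adding two first-order optimality conditions and bounding the trace of a matrix that is nearly of low rank. The argument also gives more than the original theorem: an explicit risk bound for every sample size and grid size, and the smaller error $O_P[\{\log(N)/N\}^{1/2}]$.
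\end{abstract}

\section{Introduction}
\label{s:intro}

In nonparametric empirical Bayes analysis, many unknown parameters are modeled as a sample from one distribution, which is then learned from the data. The basic example is the Gaussian location model $X_j = \mu_j + Z_j$ ($1 \leq j \leq N$). Here the means $\mu_j$ follow an unknown distribution $F_0$, the errors $Z_j$ are standard normal, and all of these variables are independent. Writing $\phi$ for the standard normal density, the observations are iid with density
\[
p_0(x) = \int \phi(x-\mu) \ dF_0(\mu).
\]
The nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz \cite{kw} maximizes the likelihood over all mixing distributions. Koenker and Mizera \cite{km} compute an approximation to it by confining the mixing distribution to an equally spaced grid between the smallest and largest observations.

Dicker and Zhao \cite[Theorem 1]{dz} proved that about $N^{1/2}$ grid points suffice for a nearly parametric Hellinger rate when $F_0$ has compact support. Their proof uses the entropy bounds of Ghosal and van der Vaart \cite{gv} and the likelihood ratio inequality of Wong and Shen \cite{ws}. A lengthy second moment calculation then deals with the dependence of the grid on the data.

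The purpose of this paper is to prove their theorem by an elementary argument. The main step is a deterministic stability bound. Delete a non-extreme observation, refit, and record the relative decrease in the fitted density at the deleted point. We show that the sum of these decreases is at most of order $R^2 + \log(N)$, where $R$ is the range of the data. Each deleted point is independent of the corresponding refit, so the Hellinger risk can then be bounded by taking an expectation. The resulting rate improves on that of \cite{dz} by a factor of $\{\log(N)\}^{1/2}$.

Section~\ref{s:convex} defines the estimator and records its optimality condition. Section~\ref{s:theory} states the result and compares the argument with earlier work, and Section~\ref{s:disc} discusses its scope. Complete proofs appear in the Supplementary Material that follows the main text.

\section{Approximate NPMLE and first-order optimality}
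\label{s:convex}

Let $X^{(1)}$ and $X^{(N)}$ be the smallest and largest observations. Given an integer $K \geq 1$, the grid consists of the points $X^{(1)} + k(X^{(N)} - X^{(1)})/K$, for $k = 0,\ldots,K$. Let $\hat{\mathcal{F}}_K$ be the set of probability distributions on this grid. The approximate NPMLE and its fitted density are
\begin{equation}\label{e:npmlek}
\hat{F}_K \in \argmax_{F \in \hat{\mathcal{F}}_K} \sum_{j=1}^N \log\left\{\int \phi(X_j - \mu) \ dF(\mu)\right\}, \qquad
\hat{p}_K(x) = \int \phi(x-\mu) \ d\hat{F}_K(\mu).
\end{equation}
A maximizer exists by compactness. We do not need uniqueness, and any measurable choice may be used.

The maximization enters our proof only through the following standard fact (see Lindsay \cite{lindsay}). Let $S$ be a finite set of indices, and suppose that $g$ maximizes $\sum_{j \in S} \log g(X_j)$ over a convex set $\cC$ of positive functions. Then
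\begin{equation}\label{e:foc}
\sum_{j \in S} \frac{f(X_j)}{g(X_j)} \leq |S| \qquad \text{for all } f \in \cC.
\end{equation}
Indeed, \eqref{e:foc} says that the log-likelihood of $(1-t)g + tf$ has a nonpositive right derivative at $t = 0$.

\section{Leave-one-out theory for the approximate NPMLE}
\label{s:theory}

Error is measured by the Hellinger distance $\|\hat{p}_K^{1/2} - p_0^{1/2}\|_2$, where $\|\cdot\|_2$ is the norm of $L^2(\R)$. We write $Y_N = O_P(a_N)$ when the random variables $Y_N/a_N$ form a tight sequence. The theorem of Dicker and Zhao states that
\begin{equation}\label{e:dz}
\|\hat{p}_{\lfloor N^{1/2}\rfloor}^{1/2} - p_0^{1/2}\|_2 = O_P\left\{\frac{\log(N)}{N^{1/2}}\right\}
\end{equation}
for every compactly supported $F_0$. We prove it in the following stronger form.

\begin{thm}\label{t:main}
Let $N \geq 2$ and $K \geq 1$, put $n = N+1$, and let $R$ be the range of $n$ independent draws from $p_0$. For every $F_0$,
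\begin{equation}\label{e:risk}
E\|\hat{p}_K^{1/2} - p_0^{1/2}\|_2^2 \leq \frac{24\{E(R^2) + \log(n)\} + 81}{n} + \frac{3E(R^2)}{8K^2}.
\end{equation}
If $F_0$ has compact support, then $E(R^2) = O\{\log(N)\}$ and
\begin{equation}\label{e:rate}
\|\hat{p}_{\lfloor N^{1/2}\rfloor}^{1/2} - p_0^{1/2}\|_2 = O_P\left[\left\{\frac{\log(N)}{N}\right\}^{1/2}\right].
\end{equation}
In particular, \eqref{e:dz} holds.
\end{thm}

The proof is in Section~\ref{s:proof}. The shortest earlier route to \eqref{e:dz} that we know combines Zhang's large deviation inequality for near-maximizers of the likelihood \cite{zhang} with a bound on the likelihood lost by discretization; see Jiang and Zhang \cite{jz} and Soloff, Guntuboyina and Sen \cite{sgs}. Written out in full, that route truncates a Taylor series, replaces each mixing distribution by a discrete one with matching moments, and rounds the result to obtain a finite net. It then applies an exponential inequality and a union bound over the net, and separately controls observations that fall outside the region covered. The short global argument reviewed by Han, Mart\'inez Le\'on and Qian \cite[Section 2.1]{hmq} also requires a net, together with Bernstein's inequality. Of these steps, we keep only the Taylor truncation and a bound for the grid. There is no net, concentration inequality or truncation event, and the argument is deterministic until the final expectation.

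The order $\log(N)/N$ for the squared error is already known for NPMLEs without a grid. Chen and Wu \cite[Theorem 19]{cw} obtained it for the NPMLE constrained to a known compact interval. Hundrieser and Manole \cite{hm} obtained it for the unconstrained NPMLE with sub-Gaussian $F_0$, and Wang and Li \cite{wl} proved the bound $O[\{\log(N)\}^m/N]$ in dimension $m$. These results rely on refined estimates of local bracketing entropy. In Section~\ref{s:exact}, we show that our argument gives the last two rates as well.

Several of our ingredients come from earlier work. Dicker and Zhao \cite{dz} used the fact that deleting a non-extreme observation leaves the grid unchanged. Bounding average leave-one-out stability by a trace is an idea from exp-concave learning; see Koren and Levy \cite{kl} and Gonen and Shalev-Shwartz \cite{gs}. Those results assume uniform regularity bounds on the loss, whereas here the optimality conditions themselves bound the likelihood ratios that we need. The use of convexity in Hellinger bounds for mixtures is classical \cite{vdg}, and Taylor truncation of the Gaussian kernel underlies the entropy bounds in \cite{gv,zhang}. Discretization bounds that are quadratic in the grid spacing appear in \cite{jz,sgs}. Finally, the inequality relating trace, rank and Frobenius norm is a standard tool; see, for example, \cite{alon}. We have not found the stability bound itself, Lemma~\ref{l:stable}, or its use for the NPMLE in the literature.

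\section{Discussion}
\label{s:disc}

The bound \eqref{e:risk} depends on $F_0$ only through the range of the data. It therefore gives risk $O\{\log(N)/N\}$ whenever $F_0$ is sub-Gaussian and $K \geq \lfloor N^{1/2} \rfloor$. This is the order of Kim's minimax lower bound for sub-Gaussian mixing distributions \cite[Theorem 1.3]{kim}. For distributions on a fixed compact interval, the minimax risk is smaller by a factor of $\log\log(N)$ \cite[Theorem 18]{cw}, and we do not claim that \eqref{e:rate} is sharp there.

Entropy methods remain useful for purposes that go beyond \eqref{e:dz}. They give exponential tail bounds, and they apply to independent observations with nonrandom means \cite{zhang}. Our proof uses identically distributed observations and bounds an expectation. It would be interesting to know whether Lemma~\ref{l:stable}, which involves no distributional assumption, leads to equally short proofs of those results.

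\section*{\Large Supplementary material}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Theorem~\ref{t:main}}
\label{s:proof}

Add one observation to the sample, so that $X_1,\ldots,X_n$ are iid with density $p_0$. They are distinct almost surely, and we let $R$ be their range. Let $q$ be the fitted density \eqref{e:npmlek} computed from all $n$ observations. Let $q_i$ be the fitted density computed from the $N$ observations other than $X_i$, on their own grid. The same $K$ is used for every fit.

Let $\cC$ be the convex set of mixture densities whose mixing distributions lie on the grid of the full sample, and let $\Delta = R/K$ be the spacing of this grid. Let $J$ be the set of the $n-2$ indices $i$ for which $X_i$ is neither the smallest nor the largest observation. For $i \in J$, deleting $X_i$ does not move the grid, so $q_i$ maximizes the likelihood of the remaining observations over $\cC$. Define
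\[
u_{ij} = \frac{q_i(X_j)}{q(X_j)} > 0, \qquad T = \sum_{i \in J} (1 - u_{ii}).
\]
We begin with two deterministic lemmas. The first bounds the effect of deletion, and the second bounds the effect of the grid.

\begin{lemma}\label{l:stable}
We have $u_{ii} \leq 1$ for all $i \in J$, and $T \leq 8\{R^2 + \log(n)\} + 25$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:stable}]
Fix $i \in J$. Applying \eqref{e:foc} to $q$ with competitor $q_i$, and to $q_i$ with competitor $q$, gives $\sum_{j=1}^n u_{ij} \leq n$ and $\sum_{j \neq i} u_{ij}^{-1} \leq n-1$. The sum of these inequalities is
\[
\sum_{j \neq i} \frac{(1-u_{ij})^2}{u_{ij}} = \sum_{j \neq i} \left(u_{ij} + u_{ij}^{-1} - 2\right) \leq 1 - u_{ii}.
\]
The summands are nonnegative and the right-hand side is less than 1. Hence $u_{ii} \leq 1$ and $u_{ij} \leq 3$ for all $j$, and consequently
\[
\sum_{j=1}^n (1-u_{ij})^2 \leq 3(1-u_{ii}) + (1-u_{ii})^2 \leq 4(1-u_{ii}).
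\]
Writing $\|\cdot\|_F$ for the Frobenius norm, the matrix $A = (1-u_{ij})_{i,j \in J}$ therefore satisfies
\begin{equation}\label{e:A}
\tr(A) = T, \qquad \|A\|_F^2 \leq 4T.
\end{equation}

Next we approximate $A$ by a matrix of low rank. Translating the data and the fits together does not change $A$, so we may assume that the data and the grid lie in $[-R/2,R/2]$. Put $s = R^2/4$ and $d = \lceil R^2 + \log(3n) \rceil$. For $x$ and $\mu$ in this interval, $|x\mu| \leq s$, and so
\[
\left|e^{x\mu} - \sum_{k < d} \frac{(x\mu)^k}{k!}\right| \leq \sum_{k \geq d} \frac{s^k}{k!} \leq e^{-d}\sum_{k \geq 0} \frac{(3s)^k}{k!} \leq e^{4s-d}e^{x\mu} \leq \frac{e^{x\mu}}{3n}.
\]
Multiply by $\phi(x)e^{-\mu^2/2}$ and integrate against the mixing distribution of $q_i$. Since $\phi(x-\mu) = \phi(x)e^{-\mu^2/2}e^{x\mu}$, we obtain a polynomial $P_i$ of degree less than $d$ such that
\[
|q_i(x) - \phi(x)P_i(x)| \leq \frac{q_i(x)}{3n} \qquad (|x| \leq R/2).
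\]
Define $B_{ij} = 1 - \phi(X_j)P_i(X_j)/q(X_j)$ for $i,j \in J$. The $P_i$ lie in a space of dimension $d$, so $B$ has rank at most $r = d+1$. Moreover, $|A_{ij} - B_{ij}| \leq u_{ij}/(3n) \leq 1/n$, which gives $\tr(A-B) \leq 1$ and $\|A-B\|_F \leq 1$.

Let $\Pi$ be the orthogonal projection onto the column space of $B$. By the Cauchy-Schwarz inequality, $\tr(B) = \tr(\Pi B) \leq r^{1/2}\|B\|_F$. Together with \eqref{e:A} and $2(rT)^{1/2} \leq T/2 + 2r$, this yields
\[
T \leq 1 + r^{1/2}\|B\|_F \leq 1 + r^{1/2}(2T^{1/2} + 1) \leq \frac{T}{2} + 4r.
\]
Thus $T \leq 8r \leq 8\{R^2 + \log(3n) + 2\} \leq 8\{R^2 + \log(n)\} + 25$.
\end{proof}

\begin{lemma}\label{l:grid}
We have $\sum_{j=1}^n p_0(X_j)/q(X_j) \leq ne^{\Delta^2/8}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:grid}]
Let $D(\mu) = \sum_{j=1}^n \phi(X_j - \mu)/q(X_j)$. By \eqref{e:foc}, $D \leq n$ at every grid point. Consider the interval between two adjacent grid points, with midpoint $c$. The function $e^{(\mu-c)^2/2}D(\mu)$ is a positive combination of the exponentials $e^{(X_j - c)\mu}$, so it is convex, and its maximum over the interval is attained at an endpoint. Hence, on this interval,
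\[
D(\mu) \leq e^{(\mu-c)^2/2}D(\mu) \leq ne^{\Delta^2/8}.
\]
Outside the range of the data, each term of $D$ is at most its value at the nearer end of the grid, so $D \leq n$ there. Integrating $D$ against $F_0$ completes the proof.
\end{proof}

We can now prove the theorem. Put $\theta = e^{-\Delta^2/8}$ and $v_i = \theta p_0(X_i)/q(X_i)$. Let $w_i = \theta u_{ii}$ for $i \in J$, and let $w_i = 0$ for the two remaining indices. By the two lemmas, $0 \leq w_i \leq 1$ and
\[
\sum_{i=1}^n v_i \leq n, \qquad \sum_{i=1}^n w_i = \theta(n - 2 - T) \geq n - \frac{n\Delta^2}{8} - 2 - T.
\]
For every $i$, we have $q_i(X_i)/p_0(X_i) \geq w_i/v_i$, with equality if $i \in J$. The arithmetic-geometric mean inequality for three numbers gives $2(w_i/v_i)^{1/2} + v_i \geq 3w_i^{1/3} \geq 3w_i$. Therefore,
\begin{equation}\label{e:loo}
\sum_{i=1}^n \left[2 - 2\left\{\frac{q_i(X_i)}{p_0(X_i)}\right\}^{1/2}\right] \leq \sum_{i=1}^n (2 + v_i - 3w_i) \leq 3T + 6 + \frac{3n\Delta^2}{8}.
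\end{equation}
Each $q_i$ ($1 \leq i \leq n$) is independent of $X_i$ and has the same distribution as $\hat{p}_K$. Thus each summand on the left of \eqref{e:loo} has expectation
\[
E\left[2 - 2\int \{q_i(x)p_0(x)\}^{1/2} \ dx\right] = E\|\hat{p}_K^{1/2} - p_0^{1/2}\|_2^2.
\]
Bounding $T$ by Lemma~\ref{l:stable}, taking expectations and dividing by $n$ proves \eqref{e:risk}.

Finally, suppose that $F_0$ is supported on $[a,b]$. Then $R \leq b - a + 2\max_j |Z_j|$, and Jensen's inequality gives
\[
E\left(\max_{j \leq n} Z_j^2\right) \leq 4\log\left\{\sum_{j=1}^n E\left(e^{Z_j^2/4}\right)\right\} = 4\log(2^{1/2}n).
\]
Hence $E(R^2) = O\{\log(N)\}$. For $K = \lfloor N^{1/2} \rfloor$, the right-hand side of \eqref{e:risk} is then $O\{\log(N)/N\}$, and Markov's inequality gives \eqref{e:rate}. \hfill $\Box$

\section{The exact NPMLE in any dimension}
\label{s:exact}

This section is not needed for Theorem~\ref{t:main}. Suppose that the observations lie in $\R^m$, with $m$ fixed, and let $\phi$ be the standard normal density on $\R^m$. Assume that $\int e^{\lambda|\mu|^2} \, dF_0(\mu) < \infty$ for some $\lambda > 0$. Let $\hat{p}$ be the fitted density of any measurable maximizer of the likelihood over all mixing distributions. We show that
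\begin{equation}\label{e:exact}
E\|\hat{p}^{1/2} - p_0^{1/2}\|_2^2 = O\left[\frac{\{\log(N)\}^m}{N}\right],
\end{equation}
which is the rate found in \cite{hm,wl}.

In Section~\ref{s:proof}, let $q$ and $q_i$ be the unconstrained fits, let $\cC$ be the set of all mixture densities, and take $J = \{1,\ldots,n\}$, $\Delta = 0$ and $R = 2\max_j |X_j|$. Since $p_0 \in \cC$, Lemma~\ref{l:grid} is now an instance of \eqref{e:foc}. Every fitted mixing distribution is supported on the ball $\{|\mu| \leq R/2\}$, because projecting an outside point $\mu$ onto this ball strictly increases each $\phi(X_j - \mu)$. The proof of Lemma~\ref{l:stable} therefore applies with this ball in place of $[-R/2,R/2]$ and the inner product in place of $x\mu$. The $P_i$ are now polynomials of degree less than $d$ in $m$ variables, so we may take $r = d^m + 1$. From $T \leq 8r$ and \eqref{e:loo}, we obtain
\[
E\|\hat{p}^{1/2} - p_0^{1/2}\|_2^2 \leq \frac{24E(d^m) + 30}{n}, \qquad d = \lceil R^2 + \log(3n) \rceil.
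\]
Choose $\gamma > 0$ such that $L = E(e^{4\gamma|X_1|^2})$ is finite. Then $E(e^{\gamma R^2}) \leq nL$, so Markov's inequality gives $P\{\gamma R^2 > \log(nL) + t\} \leq e^{-t}$ for all $t \geq 0$. Hence $E(d^m) = O[\{\log(n)\}^m]$, which proves \eqref{e:exact}. \hfill $\Box$

\begin{thebibliography}{99}

\bibitem{alon}
Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} \textbf{18}, 3--15.

\bibitem{cw}
Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem{dz}
Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.

\bibitem{gv}
Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} \textbf{29}, 1233--1263.

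\bibitem{gs}
Gonen, A. and Shalev-Shwartz, S. (2016). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011.

\bibitem{hmq}
Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

\bibitem{hm}
Hundrieser and Manole (2026). Theorem 1.1(i), as reported in Section 1 of \cite{wl}.

\bibitem{jz}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37}, 1647--1684.

\bibitem{kw}
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} \textbf{27}, 887--906.

\bibitem{kim}
Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. \emph{Bernoulli} \textbf{20}, 1802--1818.

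\bibitem{km}
Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. \emph{J. Amer. Statist. Assoc.} \textbf{109}, 674--685.

\bibitem{kl}
Koren, T. and Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. \emph{Advances in Neural Information Processing Systems} \textbf{28}.

\bibitem{lindsay}
Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} \textbf{11}, 86--94.

\bibitem{sgs}
Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

\bibitem{vdg}
van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem{wl}
Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

\bibitem{ws}
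Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} \textbf{23}, 339--362.

\bibitem{zhang}
Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} \textbf{19}, 1297--1318.

\end{thebibliography}

\end{document}
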